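\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\Ball}{\mathcal{B}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Ent}{\mathrm{Ent}}

\title{Near-Minimax Task-Robust Meta-Learning\\ on Every Convex Hull of Tasks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Task-robust meta-learning minimizes the worst loss over $n$ training tasks, with the aim of adapting well throughout their convex hull. The existing guarantee mixes whole episodes, so it covers no new data distribution. We study the hull in which individual examples are mixed, and determine the number of shots it requires for every set of training tasks, every model class and every bounded loss. Up to polylogarithmic factors in $n/\epsilon$, in both the shots and the accuracy $\epsilon$, the answer is the largest value of $\log N/\delta^2$, where $N$ is the number of models needed to serve a Hellinger ball of tasks of radius $\delta$. Thus Le Cam's entropy equation, classically tied to losses comparable with the Hellinger distance, holds on a convex hull for the excess risk of any loss. We prove the same for estimation in any norm. The best previous general bounds left a quadratic gap. Our upper bound is attained by a learner whose every update solves a convex min-max problem over the $n$ training tasks alone. We also show that convexity and a nearly logarithmic loss in accuracy are both necessary for this characterization.
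\end{abstract}

\section{Introduction}

A meta-learner uses earlier tasks to learn a new one from a few examples. Most methods, including Model-Agnostic Meta-Learning (MAML) \citep{finn}, optimize average performance. \citet{collins} proposed to optimize performance on the worst training task instead. A central motivation for their method, TR-MAML, is that a diverse set of training tasks should prepare the learner for a broad range of new ones. They support this with a generalization bound over the convex hull of the training tasks.

However, their hull consists of mixtures of \emph{episodes}: one training task is chosen, and it supplies all the examples. Such a mixture only changes how often the old problems occur. A new user, clinic or region is better described by a mixture of \emph{examples}, in which the old populations appear side by side in unknown proportions. On this hull the loss of a $K$-shot learner is a polynomial of degree up to $K+1$ in the weights, and its values at the training tasks do not control its maximum. This raises two questions. How many shots does a given hull require? Can a min-max problem over the training tasks alone produce a nearly optimal learner for it?

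We answer both, with no convexity or smoothness assumption on the model or the loss.
\begin{itemize}
\item We identify a one-step task-robust objective whose value equals, up to logarithmic factors, the minimax excess risk of all few-shot learners on the hull. We give an algorithm that attains it by solving convex min-max problems over the training tasks. Its overhead is doubly logarithmic in the number of models (Theorem~\ref{thm:alg}).
\item We express the number of shots through local covering numbers (Theorem~\ref{thm:main}), and prove the same formula for estimating the new task in an arbitrary norm (Theorem~\ref{thm:norm}). These are our main results.
\item We extend the guarantee to estimated training tasks and to new tasks near the hull (Theorem~\ref{thm:robust}). We also show that the trade-off between shots and accuracy in the formula is optimal, and that the formula fails without convexity (Proposition~\ref{prop:ex}).
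\end{itemize}

\noindent\textbf{Related Work.}
\citet{yao} meta-train on interpolated tasks, and \citet{lucas} prove information-theoretic lower bounds for meta-learning. \citet{mohri} train a single model for the worst mixture, without adaptation. \citet{mansour} adapt to an unknown mixture of $n$ sources by model selection. They obtain excess risk $\tilde O(\sqrt{n/K})$ plus a source term, which is nearly tight for the worst collection of sources. Our bounds are nearly tight for each collection.

In statistics, metric entropy determines the minimax rate for the Hellinger distance and comparable losses \citep{lecam,birge,yang,shrotriya}. At the other extreme, two-point bounds determine the rate for one linear functional on a convex model \citep{donoho,polyanskiy}. \citet{juditsky} handle several convex hypotheses by convex programming, at a cost logarithmic in their number. The closest general result is that of \citet{chen}, which builds on \citet{foster} and also covers interactive problems. Let $N$ be the number of models needed for the whole family, and let $\delta_0$ be the smallest Hellinger radius at which one model no longer suffices. For passive sampling, up to logarithms and regularity conditions, their bounds place the sample complexity between
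\begin{equation}\label{eq:old}
\max\{\delta_0^{-2},\ \log N\}\qquad\text{and}\qquad \delta_0^{-2}\log N .
\end{equation}
We close this gap by pairing each radius with its own covering number.

Our algorithm uses exploration by optimization \citep{lattimore,foster,xu}, in which a minimax theorem turns a Bayesian information argument into an update rule. Compressing the optimal decision appears in \citet{dong}, and multiscale information bounds appear in \citet{asadi}. The new ingredient is to compress the comparator repeatedly, each time paying with the information gained from new examples. Our lower bounds use the classical methods of Le Cam and Fano, together with the stability argument for approximately convex functions \citep{hyers,cholewa}.

\section{Problem Formulation}

Let $\Z$ be the set of support examples and $\W$ an arbitrary set of models. Training task $i$ consists of a distribution $P_i$ on $\Z$ and a risk $R_i:\W\to[0,1]$. In the \emph{supervised} case, $R_i(w)=\E_{z\sim P_i}\ell(w,z)$ for a loss $\ell\in[0,1]$. We do not require this, so the support set may also be unlabeled or differ in distribution from the query set. Weights $a\in\Delta_n$ define the task $P_a=\sum_ia_iP_i$, $R_a=\sum_ia_iR_i$. We use only the following property, which holds with $\C=\Delta_n$ and $d=n-1$.

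\begin{assumption}\label{as}
The task set $\C$ is compact and convex, of dimension at most $d$, where $d\ge1$. The maps $a\mapsto P_a$ and $a\mapsto R_a(w)\in[0,1]$ are affine.
\end{assumption}

Assumption~\ref{as} is in force throughout. We take $\Z$ finite. No statistical bound depends on $|\Z|$, and Appendix~\ref{app:general} treats general spaces. The training tasks are known until Theorem~\ref{thm:robust}.

Mixing examples is different from mixing episodes. If $P^{\otimes2}=\E[Q^{\otimes2}]$ for a random distribution $Q$, then each $Q(z)$ has mean $P(z)$ and variance zero, so $Q=P$. Hence a mixture of old episodes is never an i.i.d.\ sample of size two or more from a new distribution.

A \emph{randomized model} $\rho\in\Delta(\W)$ is a finitely supported distribution on $\W$. Its excess risk is
\[
\Ex_a(\rho)=R_a(\rho)-V(a),\qquad R_a(\rho)=\E_{w\sim\rho}R_a(w),\qquad V(a)=\inf_wR_a(w).
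\]
A $K$-shot learner is any map $A:\Z^K\to\Delta(\W)$. We study
\[
r_K=\inf_A\ \sup_{a\in\C}\ \E_{z_{1:K}\sim P_a^{\otimes K}}\,\Ex_a(A(z_{1:K})),
\]
and write $K^*(\epsilon)$ for the least $K\ge0$ at which some learner has worst-case expected excess risk at most $\epsilon$. Subtracting $V(a)$ is essential. By the minimax theorem, $\sup_aV(a)=\inf_\rho\sup_aR_a(\rho)$, so adaptation cannot improve the worst raw risk on the hull.

Next we define an idealized version of TR-MAML, for finite $\W$. Fix an anchor task $b$ and an initialization $\pi$. The idealized learner is told the task $a$, but it may move only as far as the information in $K$ examples allows:
\begin{align}
F^b_a(\pi)&=\min\big\{\Ex_a(\rho):\ \KL(\rho\|\pi)\le K\cdot\KL(P_a\|P_b)\big\},\label{eq:inner}\\
\Lambda_K&=\sup_{b\in\C}\ \inf_{\pi\in\Delta(\W)}\ \sup_{a\in\C}\ F^b_a(\pi).\label{eq:Lambda}
\end{align}
When the budget is finite, \eqref{eq:inner} is solved by one exponentiated-gradient step, $\rho\propto\pi e^{-\alpha R_a}$ with $\alpha\in[0,\infty]$. Thus \eqref{eq:Lambda} asks for the initialization with the best worst-task performance after one step. It involves no sample and no prior over tasks, and it depends on the data distributions only through pairwise divergences.

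\section{Algorithm}

Let $2\le|\W|<\infty$; infinite classes are reduced to this case in Appendix~\ref{app:main}. The learner holds a positive distribution $q$ on $\W$ and a temperature $\beta>0$. Before each example it selects a triple $\theta=(\pi,\kappa,u)$ of distributions on $\W$:
\begin{itemize}
\item a positive proposal $\pi$ for the next initialization;
\item a substitute $\kappa_w$ for each model $w$;
\item a positive update $u_z$ of $q$ for each possible example $z$.
\end{itemize}
It does so by solving
\begin{gather}
\inf_\theta\ \max_{a\in\C,\,w\in\W}\ \phi(\theta;a,w),\label{eq:program}\\
\phi(\theta;a,w)=R_a(\kappa_w)-R_a(w)+\beta\,\KL(\kappa_w\|\pi)-\beta K\,\E_{z\sim P_a}\log\frac{u_z(w)}{q(w)}.\nonumber
\end{gather}
A small value means that on every task, every model either gains weight quickly or has a nearly as good substitute close to $\pi$.

The function $\phi$ is convex in $\theta$ and affine in $a$. For $\C=\Delta_n$, the maximum in \eqref{eq:program} is therefore \emph{a maximum over the $n$ training tasks}. Algorithm~\ref{alg} runs $J$ stages at increasing temperatures and uses $JBK$ examples in total.

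\begin{algorithm}[h]
\caption{Task-Robust Annealing (TR-Anneal)}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} training tasks; integers $K,J\ge1$ and $B\ge2$; tolerance $\zeta>0$
\State Set $\bar\pi_0$ uniform on $\W$, $\beta_0=(8B^J\log|\W|)^{-1/2}$ and $T=BK$.
\For{$j=1$ \textbf{to} $J$}
\State Set $\beta_j=B\beta_{j-1}$ and $q^1=\bar\pi_{j-1}$.
\For{$t=1$ \textbf{to} $T$}
\State Find a $\zeta$-optimal $(\pi^t,\kappa^t,u^t)$ for \eqref{eq:program} with $q=q^t$ and $\beta=\beta_j$.
\State Receive a fresh example $z_t$ and set $q^{t+1}=u^t_{z_t}$.
\EndFor
\State Set $\bar\pi_j=\frac1T\sum_{t=1}^T\pi^t$.
\EndFor
\State \textbf{Output:} $\bar\pi_J$.
\end{algorithmic}
\end{algorithm}

\section{Convergence Analysis}

We compare Algorithm~\ref{alg} with the best possible learner through $\Lambda_K$. Proofs are deferred to the appendix. First, no real learner beats the idealized one.

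\begin{lemma}\label{lem:dp}
For every $K\ge1$, $\Lambda_K\le r_K$.
\end{lemma}

The same quantity bounds every program that the algorithm solves. This is where convexity of the task set enters: the average of the tasks that an adversary pairs with a model is again a task.

\begin{lemma}\label{lem:value}
For every positive $q$ and every $\beta>0$, the value of \eqref{eq:program} is at most $\Lambda_K$.
\end{lemma}

Suppose that a good randomized model lies within $k$ nats of the current initialization. One stage produces a new initialization and a model within about $k/B$ nats of it, whose risk is larger by about $\Lambda_K$. After enough stages the initialization itself is good.

\begin{theorem}\label{thm:alg}
For every $a\in\C$, Algorithm~\ref{alg} run on $JBK$ independent examples from $P_a$ satisfies
\[
\E\,\Ex_a(\bar\pi_J)\le J(\Lambda_K+\zeta)+\sqrt{\frac{\log|\W|}{2B^J}}.
\]
\end{theorem}

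Taking $B=2$ and $\zeta=\epsilon/(4J)$, and applying Lemma~\ref{lem:dp}, gives near-optimality on every hull.

\begin{corollary}\label{cor}
Let $0<\epsilon\le\frac12$ and $J=\lceil\log_2(\epsilon^{-2}\log|\W|)\rceil$. With $2JK$ shots, Algorithm~\ref{alg} has expected excess risk at most $Jr_K+\epsilon$ on every task in $\C$.
\end{corollary}

For $\C=\Delta_n$, the running time is polynomial in $n$, $|\Z|$, $|\W|$, $K$ and $\log(1/\epsilon)$; see Appendix~\ref{app:value}.

Theorem~\ref{thm:alg} also compares different kinds of support data. Suppose another affine family $P'_a$, such as the law of the unlabeled inputs, satisfies $\KL(P_a\|P_b)\le\lambda\,\KL(P'_a\|P'_b)$ for all $a,b$ and an integer $\lambda\ge1$. Then $\Lambda'_{\lambda K}\le\Lambda_K\le r_K$. So $2J\lambda K$ examples of the second kind give excess risk at most $Jr_K+\epsilon$, whatever the loss.

\section{Generalization Bounds}

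We now allow any $\W$. Let $H^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2$ and $\Ball(b,\delta)=\{a\in\C:H(P_a,P_b)\le\delta\}$. For $S\subseteq\C$, let $N(S,\epsilon)$ be the least number of randomized models such that every task in $S$ has excess risk at most $\epsilon$ under one of them. The \emph{local diversity} of the tasks is
\begin{equation}\label{eq:D}
D(\epsilon)=\sup_{b\in\C,\ \delta>0}\ \frac{\log N(\Ball(b,\delta),\epsilon)}{\delta^2}.
\end{equation}
From here on, $0<\epsilon\le\frac12$, $L=\lceil\log_2((d+1)/\epsilon)\rceil\ge2$, and $C$ denotes an absolute constant.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as},
\[
\frac{D(4L\epsilon)}{64L}\ \le\ K^*(\epsilon)\ \le\ CL^2\,D\Big(\frac{\epsilon}{48L}\Big).
\]
More generally, for every integer $B\ge2$ and $J=\lceil4L/\log_2B\rceil$, we have $K^*(\epsilon)\le CBJL\cdot D(\epsilon/(12J))$.
\end{theorem}

Thus a hull is hard essentially only when it contains tasks that look alike but need many different models. When $d$ and $D(\epsilon)$ grow polynomially in $1/\epsilon$, the theorem determines the exact exponent of $K^*(\epsilon)$. In the supervised case, one model serves any ball of radius $\epsilon/3$, and $(3/\epsilon)^{d+1}$ models serve all of $\C$. This recovers the worst-case rate $\tilde O(n/\epsilon^2)$ of \citet{mansour}.

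\medskip
\noindent\textbf{Estimation in an Arbitrary Norm.}
One may also want to know how every model performs on the new task, which is what a uniform generalization bound provides. This is estimation of $a$ in the seminorm $\|a-a'\|=\sup_w|R_a(w)-R_{a'}(w)|$. Total variation and Wasserstein-1 distances between $P_a$ and $P_{a'}$ are further seminorms of $a-a'$. Such errors are not excess risks, and they need a separate argument.

Given a seminorm, define $D_{\|\cdot\|}(\epsilon)$ by \eqref{eq:D}, with $N$ the usual covering number by closed balls of radius $\epsilon$. Let $K^*_{\|\cdot\|}(\epsilon)$ be the least number of shots with which some estimator has $\sup_a\E\|\hat a-a\|\le\epsilon$.

\begin{theorem}\label{thm:norm}
For every seminorm in which $\C$ has diameter at most $1$,
\[
\frac{D_{\|\cdot\|}(4\epsilon)}{64L}\ \le\ K^*_{\|\cdot\|}(\epsilon)\ \le\ CL^2\,D_{\|\cdot\|}\Big(\frac{\epsilon}{48L}\Big).
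\]
\end{theorem}

No relation between the seminorm and the Hellinger distance is assumed. The proof takes two independent draws from the posterior and repeatedly compresses a description of their difference.

\medskip
\noindent\textbf{Estimated Tasks and Tasks Outside the Hull.}
A coupling argument shows that a $K$-shot learner tolerates Hellinger errors of order $\epsilon/\sqrt K$. Because \eqref{eq:D} is geometric, errors of order $\epsilon$ can be tolerated.

\begin{theorem}\label{thm:robust}
Consider $n\ge2$ supervised tasks whose hull satisfies $K^*(\epsilon)\le K$, where $K\ge1$. Suppose $H(\hat P_i,P_i)\le\epsilon$ for all $i$. There is a learner, built only from $\hat P_1,\dots,\hat P_n$, $\ell$, $K$ and $\epsilon$, that uses at most $CL^3K$ shots and has expected excess risk at most $48L^2\epsilon$ on every distribution $P$ with $\min_aH(P,P_a)\le\epsilon$.
\end{theorem}

For example, let the training distributions lie in a known finite class $\mathcal F$. Maximum likelihood then supplies the $\hat P_i$ with probability $1-\gamma$ from $O(\epsilon^{-2}\log(n|\mathcal F|/\gamma))$ examples per task. The size of $\mathcal F$ does not enter the number of shots.

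\section{Examples}

The first two examples use the task set $\C=[-1,1]^d$. A support example is a pair $(x,y)$ with $x$ uniform on $[d]$, $y\in\{\pm1\}$ and $\E[y\mid x]=a_x$. The models are $\W=\{\pm1\}^d$. Query inputs follow a distribution $v$, so $R_a(w)=\sum_xv_x(1-a_xw_x)/2$.

\begin{proposition}\label{prop:ex}
Let $d\ge2$.
\begin{enumerate}
\item[(i)] If $v_x=\frac1{2d}+\frac12\mathbf 1\{x=1\}$, then at accuracy $1/16$ the product in \eqref{eq:old} is at least $d^2/8$, whereas $D(\eta)\le4d/\eta^2$ for all $\eta>0$.
\item[(ii)] If $v_x\propto1/x$, then for every integer $B\ge2$,
\[
K^*(1/4)\ge\frac d2\qquad\text{and}\qquad D\Big(\frac{3+2\log B}{\log d}\Big)\le\frac{4d}B.
\]
\item[(iii)] For even $m$, there is a nonconvex subset of the hull of $2m$ tasks on which $D(\eta)<2$ for all $\eta>0$, but $K^*(1/4)\ge\sqrt{m/2}$.
\end{enumerate}
\end{proposition}

In (i), Theorem~\ref{thm:main} replaces a quadratic bound with a nearly linear one. By (ii), any general bound $K^*(1/4)\le\lambda D(\eta)$ with $\lambda\ge2$ needs $\eta=O(\log\lambda/\log d)$. Theorem~\ref{thm:main} achieves this order for large $d$ whenever $\log^3d\le\lambda\le d$. By (iii), the formula can fail by a polynomial factor without convexity.

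\section{Conclusion}

We characterized few-shot generalization over the convex hull of a set of training tasks. Up to logarithmic factors, the number of shots is the local diversity of the hull, and the minimax risk is the value of a one-step task-robust objective. A learner that optimizes against the worst training task attains this value on all mixtures. The results are statistical. The learner uses computed updates in place of plain gradient steps, and it is efficient only when the models and examples can be listed. Finding efficient versions for structured model classes remains open.

\appendix
\section{Standard Facts}

We use Pinsker's inequality, data processing, the chain rule, and the following facts.

\begin{enumerate}
\item[(F1)] $\TV\le H$, $H^2\le2\TV$, $H^2\le\KL$ and $H^2(P^{\otimes K},Q^{\otimes K})\le KH^2(P,Q)$. Both $H^2$ and $\KL$ are jointly convex, so $\Ball(b,\delta)$ is compact and convex. If $P\le\lambda Q$, then $\KL(P\|Q)\le(2+\log\lambda)H^2(P,Q)$ \citep{massart}.
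\item[(F2)] Let $\{f_j\}$ be a family of continuous convex functions on a compact convex subset of a Euclidean space. Then $\min_\theta\sup_jf_j(\theta)=\sup_\nu\min_\theta\E_{j\sim\nu}f_j(\theta)$, where $\nu$ ranges over finitely supported distributions \citep{sion}.
\item[(F3)] For $\eta\le1$, a subset of a unit ball in an $m$-dimensional seminormed space contains an $\eta$-net of itself of size at most $(3/\eta)^m$.
\item[(F4)] If $S$ is compact and convex of dimension at most $d$ and has centroid $c$, then $c-(a-c)/d\in S$ for all $a\in S$ \citep{hammer}.
\end{enumerate}
The definition of $L$ also gives
\begin{equation}\label{eq:num}
d+2\le2^L,\qquad (d+1)^2\le4^L\epsilon^2,\qquad\log(144L/\epsilon)\le5+2L\le4^L.
\end{equation}

\section{Proof of Lemma~\ref{lem:dp}}

\begin{proof}
Given a learner $A$, let $\rho_a=\E_{P_a^{\otimes K}}A(z_{1:K})$. Then $\Ex_a(\rho_a)$ is the expected excess risk of $A$ on task $a$. By data processing, $\KL(\rho_a\|\rho_b)\le K\,\KL(P_a\|P_b)$. Hence $F^b_a(\rho_b)\le\Ex_a(\rho_a)$ for all $a,b$. Take suprema over $a$ and $b$, and then the infimum over $A$.
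\end{proof}

\section{Proof of Lemma~\ref{lem:value}}\label{app:value}

\begin{proof}
For $s\in(0,1)$, let $\Theta_s$ be the compact convex set of triples in which all entries of $\pi$ and of each $u_z$ are at least $s/|\W|$. Mixing $\pi$ and each $u_z$ with an $s$ fraction of the uniform distribution maps any triple into $\Theta_s$. It increases each $\phi(\theta;a,w)$ by at most
\[
e_s=\beta(K+1)\log\frac1{1-s}.
\]
On $\Theta_s$, each $\phi(\cdot\,;a,w)$ is continuous and convex. By (F2), it suffices to show that $\min_{\Theta_s}\E_\nu\phi\le\Lambda_K+s+e_s$ for every finitely supported $\nu$ on $\C\times\W$, and then to let $s\to0$.

Let $p$ be the law of $w$ under $\nu$. For $p(w)>0$, put $a_w=\E_\nu[a\mid w]$, and put $b=\E_\nu a$. These points lie in $\C$ by convexity. Since $\phi$ is affine in $a$,
\[
\E_\nu\phi=\sum_wp(w)\,\phi(\theta;a_w,w).
\]
The numbers $I_w=\KL(P_{a_w}\|P_b)$ are finite, because $p(w)P_{a_w}\le P_b$.

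Choose $\pi$ with $\sup_aF^b_a(\pi)\le\Lambda_K+s$, and let $\kappa_w$ attain $F^b_{a_w}(\pi)$. Then
\begin{equation}\label{eq:v1}
R_{a_w}(\kappa_w)-R_{a_w}(w)\le\Lambda_K+s,\qquad\KL(\kappa_w\|\pi)\le KI_w.
\end{equation}
For $P_b(z)>0$, let $u_z(w)=p(w)P_{a_w}(z)/P_b(z)$, read as zero when $p(w)=0$. Choose the remaining $\kappa_w$ and $u_z$ arbitrarily. Then
\begin{equation}\label{eq:v2}
\sum_wp(w)\,\E_{z\sim P_{a_w}}\log\frac{u_z(w)}{q(w)}=\sum_wp(w)I_w+\KL(p\|q)\ge\sum_wp(w)I_w.
\end{equation}
By \eqref{eq:v1} and \eqref{eq:v2}, $\E_\nu\phi\le\Lambda_K+s$. Mapping the triple into $\Theta_s$ adds at most $e_s$.
\end{proof}

For the running time, choose $s$ so that $e_s\le\zeta/2$ at the largest temperature, and solve every program over $\Theta_s$ to accuracy $\zeta/2$. All entries of $q^t$ are then at least $s/|\W|$. For $\C=\Delta_n$, each program minimizes a maximum of $n|\W|$ explicit convex functions in $|\W|(1+|\W|+|\Z|)$ variables. These functions are bounded by $1+\beta_J(K+1)\log(|\W|/s)$ in absolute value, so the ellipsoid method takes polynomially many arithmetic operations.

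\section{Proof of Theorem~\ref{thm:alg}}

\begin{proof}
Fix $a\in\C$ and define
\[
U_\beta(\pi)=\min_\rho\{R_a(\rho)+\beta\,\KL(\rho\|\pi)\}=-\beta\log\sum_w\pi(w)e^{-R_a(w)/\beta}.
\]
This function is convex in $\pi$. Condition on the examples seen before stage $j$, and let $\rho$ attain $U_{\beta_{j-1}}(\bar\pi_{j-1})$.

By Lemma~\ref{lem:value}, the triple chosen at step $t$ has $\phi\le\Lambda_K+\zeta$ at $(a,w)$ for every $w$. Average this inequality over $w\sim\rho$. With $\rho^t=\sum_w\rho(w)\kappa^t_w$, convexity of $\KL$ gives
\[
U_{\beta_j}(\pi^t)\le R_a(\rho^t)+\beta_j\KL(\rho^t\|\pi^t)
\le R_a(\rho)+\Lambda_K+\zeta+\beta_jK\,\E_{z_t}\big[\KL(\rho\|q^t)-\KL(\rho\|q^{t+1})\big].
\]
Take expectations and average over $t=1,\dots,T$. The last term telescopes, and $\beta_jK/T=\beta_{j-1}$. By convexity of $U_{\beta_j}$,
\[
\E\,U_{\beta_j}(\bar\pi_j)\le R_a(\rho)+\beta_{j-1}\KL(\rho\|\bar\pi_{j-1})+\Lambda_K+\zeta=U_{\beta_{j-1}}(\bar\pi_{j-1})+\Lambda_K+\zeta.
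\]
At the start, $U_{\beta_0}(\bar\pi_0)\le V(a)+\beta_0\log|\W|$. At the end, Hoeffding's lemma gives $R_a(\bar\pi_J)\le U_{\beta_J}(\bar\pi_J)+1/(8\beta_J)$. Therefore
\[
\E\,\Ex_a(\bar\pi_J)\le J(\Lambda_K+\zeta)+\beta_0\log|\W|+\frac1{8B^J\beta_0},
\]
and the choice of $\beta_0$ gives the claim.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{Upper Bound}

We first merge the covers at all radii into one code. The lemma applies to both kinds of cover. A \emph{center} is a randomized model or a point, and it \emph{serves} $a$ if its excess risk or its distance from $a$ is at most $\eta$.

\begin{lemma}\label{lem:code}
Let $D(\eta)\le D$ with $0<D<\infty$. Let $s\in(0,\frac12]$ and $K\ge2D(2+\log(1/s))$. For each $b\in\C$ there are a finitely supported distribution $\lambda_b$ on centers, a center $g_b^0$ with $\lambda_b(g_b^0)\ge1-s$, and a map $g_b$ assigning to each $a\in\C$ a center that serves it, such that
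\[
g_b(a)=g_b^0\qquad\text{or}\qquad\log\frac1{\lambda_b(g_b(a))}\le KH^2(P_a,P_b).
\]
For excess risk and finite $\W$, it follows that $\Lambda_K\le\eta+s$.
\end{lemma}

\begin{proof}
Let $\delta_j^2=2^{j-1}/D$ for $j=0,1,\dots$, stopping once $\delta_j^2\ge2$. The ball $\Ball(b,\delta_j)$ has a cover of size $N_j\le\exp(2^{j-1})$. In particular $N_0=1$; call its center $g_b^0$. For $j\ge1$, add weight $s2^{-j}/N_j$ to each center of the $j$-th cover. Give the remaining weight to $g_b^0$.

If $a\in\Ball(b,\delta_0)$, set $g_b(a)=g_b^0$. Otherwise $\delta_{j-1}<H(P_a,P_b)\le\delta_j$ for some $j\ge1$, and we take $g_b(a)$ from the $j$-th cover. Then
\[
\log\frac1{\lambda_b(g_b(a))}\le2^{j-1}+j\log2+\log\frac1s\le2^{j-1}\Big(2+\log\frac1s\Big)\le K\delta_{j-1}^2.
\]

For the last claim, let $\pi=\sum_g\lambda_b(g)g$. If $g_b(a)=g_b^0$, then $\rho=\pi$ has excess risk at most $\eta+s$. Otherwise $\rho=g_b(a)$ satisfies $\KL(\rho\|\pi)\le\log(1/\lambda_b(\rho))\le K\,\KL(P_a\|P_b)$. In both cases $F_a^b(\pi)\le\eta+s$.
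\end{proof}

\begin{proof}[Proof of the upper bound]
Let $\eta=\epsilon/(12J)$. We may assume $D(\eta)<\infty$. Since $\C=\Ball(b,\sqrt2)$, either one randomized model serves all tasks and $K^*(\epsilon)=0$, or $D(\eta)\ge(\log2)/2$. Assume the latter.

The functions $a\mapsto R_a(w)$ lie in the unit ball of the space of affine functions on $\C$ under the supremum norm. By (F3), there is $\W'\subseteq\W$ with $|\W'|\le(3/\eta)^{d+1}$ that approximates each of them within $\eta$. Primes denote quantities for $\W'$. Rounding the covers to $\W'$ gives $D'(2\eta)\le D(\eta)$. Also $\Ex_a\le\Ex'_a+\eta$ on $\Delta(\W')$, which in particular forces $|\W'|\ge2$.

Take $K=\lceil2D(\eta)(2+\log(1/\eta))\rceil\le CLD(\eta)$. Lemma~\ref{lem:code} with $s=\eta$ gives $\Lambda'_K\le3\eta$. Apply Theorem~\ref{thm:alg} with $\zeta=\eta$. Since $J\le4L$ and $B^J\ge16^L$, the bounds \eqref{eq:num} show that the excess risk after $JBK$ shots is at most
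\[
4J\eta+\eta+\sqrt{\frac{(d+1)\log(3/\eta)}{2B^J}}\le\frac{5\epsilon}{12}+\frac\epsilon2\le\epsilon.
\]
This proves the general bound. The choice $B=2$ gives $J=4L$ and the first upper bound.
\end{proof}

\subsection{Lower Bound}\label{app:lower}

\begin{proof}
Suppose a $K$-shot learner has worst-case excess risk at most $\epsilon$. Define $\rho_a$ as in the proof of Lemma~\ref{lem:dp}, so that $\Ex_a(\rho_a)\le\epsilon$. Fix $S=\Ball(b,\delta)$. By (F3), $S$ contains an $\epsilon$-net $a^1,\dots,a^M$ for the distance $\sup_w|R_a(w)-R_{a'}(w)|$, with $M\le(3/\epsilon)^d$. Passing from a task to its net point changes any excess risk by at most $2\epsilon$.

\medskip
\noindent\textbf{Case 1: $K\delta^2\le1/16$.}
For $a,a'\in S$, (F1) gives $\TV(\rho_a,\rho_{a'})\le2\delta\sqrt K\le\frac12$. Let $\rho$ be the normalized pointwise minimum of $\rho_a$ and $\rho_{a'}$. Then $\rho\le2\rho_a$ and $\rho\le2\rho_{a'}$, so $\rho$ has excess risk at most $2\epsilon$ on both tasks. Hence, for $t\in[0,1]$,
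\begin{equation}\label{eq:jensen}
V(ta+(1-t)a')\le tV(a)+(1-t)V(a')+2\epsilon.
\end{equation}
Let $p\in\Delta_M$. By Carath\'eodory's theorem, $\sum_jp_j(a^j,V(a^j))$ is a convex combination of at most $d+2\le2^L$ of these pairs. Apply \eqref{eq:jensen} along a binary tree of depth $L$; all intermediate points lie in $S$. This gives
\[
\inf_w\sum_jp_j\Ex_{a^j}(w)=V\Big(\sum_jp_ja^j\Big)-\sum_jp_jV(a^j)\le2L\epsilon.
\]
By (F2), applied on $\Delta_M$ to the negated payoffs, some randomized model has excess risk at most $(2L+1)\epsilon$ on the whole net. Since $2L+3\le4L$, we obtain $N(S,4L\epsilon)=1$.

\medskip
\noindent\textbf{Case 2: $K\delta^2>1/16$.}
Let $c$ be the centroid of $S$. By (F4), $P_c-(P_a-P_c)/d$ is a distribution, so $P_a\le(d+1)P_c$ for all $a\in S$. By (F1) and data processing,
\[
\KL(\rho_a\|\rho_c)\le K(2+\log(d+1))(2\delta)^2\le8LK\delta^2=:k.
\]
For any event $G$, data processing also gives $k\ge\rho_a(G)\log(1/\rho_c(G))-\log2$. Thus
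\begin{equation}\label{eq:fano}
\rho_a(G)\ge\tfrac12\quad\Longrightarrow\quad\rho_c(G)\ge\tfrac14e^{-2k}.
\end{equation}
By Markov's inequality, this applies to $G_a=\{w:\Ex_a(w)\le2\epsilon\}$. Draw $\lceil4e^{2k}(1+\log M)\rceil$ independent models from $\rho_c$. By a union bound, with positive probability they meet every $G_{a^j}$. Since $1+\log M\le3\cdot2^L$,
\[
\log N(S,4\epsilon)\le2k+\log15+L\le16LK\delta^2+3L\le64LK\delta^2.
\]

Together, the two cases give $D(4L\epsilon)\le64LK$.
\end{proof}

\section{Proof of Theorem~\ref{thm:norm}}

\subsection{Upper Bound}

\begin{proof}
Let $\eta=\epsilon/(48L)$ and $D=D_{\|\cdot\|}(\eta)$. As before, we may assume $(\log2)/2\le D<\infty$. Set
\[
s=\epsilon^2/128,\qquad K=\lceil2D(2+\log(1/s))\rceil,\qquad T=16K,\qquad J=6L-1.
\]
We use $m=JT\le CL^2D$ shots. The estimators $\Z^m\to\C$ form a compact convex set on which each task's expected error is continuous and convex. By (F2), it suffices to bound the Bayes error for every finitely supported prior.

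Draw $a$ from the prior, draw $z_{1:m}\sim P_a^{\otimes m}$, and draw $a'$ independently from the posterior given $z_{1:m}$. Then $(a,z_{1:m})$ and $(a',z_{1:m})$ have the same law, and $\E[a-a'\mid z_{1:m}]=0$. By Jensen's inequality, the posterior mean has error at most $\E\|a-a'\|$.

We construct functions $Y_0,\dots,Y_J$ of $(a,a',z_{1:m})$ and track
\[
v_j=\E\big\|\E[a-a'\mid Y_j,z_{1:jT}]\big\|,\qquad h_j=\Ent(Y_j\mid z_{1:jT}),
\]
where $\Ent$ is Shannon entropy. Conditioning on more examples cannot decrease the first quantity or increase the second. We use one further observation: if a random vector $X$ is always within $2\eta$ of a $\mathcal G$-measurable vector, then $\|X-\E[X\mid\mathcal G]\|\le4\eta$.

\medskip
\noindent\textbf{Start.}
Let $Y_0$ consist of points of an $\eta$-net of $\C$ nearest to $a$ and to $a'$. By (F3) and the observation,
\[
h_0\le2d\log(3/\eta),\qquad v_0\ge\E\|a-a'\|-4\eta.
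\]

\noindent\textbf{Compression.}
Let $Y=Y_{j-1}$. For $(j-1)T\le t<jT$, define
\[
I^0_t=I(Y;z_{t+1}\mid z_{1:t}),\quad I^1_t=I(Y;z_{t+1}\mid z_{1:t},a),\quad I^2_t=I(Y;z_{t+1}\mid z_{1:t},a').
\]
By the chain rule, each of these three sequences sums to at most $h_{j-1}$. Fix a time $t$ with $2I_t^0+I_t^1+I_t^2\le4h_{j-1}/T$. Put
\[
b=\E[a\mid z_{1:t}],\qquad c=\E[a\mid Y,z_{1:t}],\qquad c'=\E[a'\mid Y,z_{1:t}].
\]
All three points lie in $\C$. Let $Q$ be the law of $z_{t+1}$ given $(Y,z_{1:t})$.

Given $z_{1:t}$, the law of $z_{t+1}$ is $P_b$, so $\E\,\KL(Q\|P_b)=I_t^0$. Given $(z_{1:t},a)$, its law is $P_a$. Joint convexity of $\KL$, applied to the average over $a$ given $(Y,z_{1:t})$, yields
\[
I_t^1=\E\,\KL\big(\mathrm{Law}(z_{t+1}\mid Y,z_{1:t},a)\,\|\,P_a\big)\ge\E\,\KL(Q\|P_c).
\]
Since $(a',z_{1:m})$ has the same law as $(a,z_{1:m})$, the same argument gives $I_t^2\ge\E\,\KL(Q\|P_{c'})$. By (F1) and the triangle inequality for $H$,
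\begin{equation}\label{eq:local}
\E\big[H^2(P_c,P_b)+H^2(P_{c'},P_b)\big]\le2(2I_t^0+I_t^1+I_t^2)\le\frac{8h_{j-1}}T.
\end{equation}

Define $Y_j=(g_b(c),g_b(c'))$ using Lemma~\ref{lem:code}. The distribution $\lambda_b$ is determined by $z_{1:t}$, and $\log\frac1{1-s}\le2s$. Gibbs' inequality and \eqref{eq:local} give
\[
h_j\le\Ent(Y_j\mid z_{1:t})\le\E\log\frac1{\lambda_b(g_b(c))\,\lambda_b(g_b(c'))}\le\frac{8Kh_{j-1}}T+4s=\frac{h_{j-1}}2+4s.
\]
Since $Y_j$ is a function of $(Y,z_{1:t})$, we have $\E[a-a'\mid Y_j,z_{1:t}]=\E[c-c'\mid Y_j,z_{1:t}]$. By the observation, this vector is within $4\eta$ of $c-c'$. Hence
\[
v_j\ge\E\|c-c'\|-4\eta\ge v_{j-1}-4\eta.
\]

\noindent\textbf{End.}
By \eqref{eq:num} and $4d\le(d+1)^2$, we have $h_0\le16^L\epsilon^2/2$. Therefore
\[
h_J\le2^{-J}h_0+8s\le4^{-L}\epsilon^2+\epsilon^2/16\le\epsilon^2/8.
\]
Recall that $\|a-a'\|\le1$ and $\E[a-a'\mid z_{1:m}]=0$. So $v_J$ is at most twice the expected total variation between the laws of $(a,a')$ given $(Y_J,z_{1:m})$ and given $z_{1:m}$. By Pinsker's inequality, $v_J\le\sqrt{2h_J}\le\epsilon/2$. We conclude that
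\[
\E\|a-a'\|\le v_J+4\eta(J+1)\le\epsilon.\qedhere
\]
\end{proof}

\subsection{Lower Bound}

\begin{proof}
Let $\rho_a$ be the law under $P_a$ of a $K$-shot estimator with worst-case error at most $\epsilon$, and let $S=\Ball(b,\delta)$. We follow the two cases of Appendix~\ref{app:lower}.

In Case 1, the normalized minimum of $\rho_a$ and $\rho_{a'}$ has expected distance at most $2\epsilon$ from each of $a$ and $a'$. So $S$ has diameter at most $4\epsilon$, and one ball covers it.

In Case 2, take a maximal subset of $S$ with pairwise distances greater than $4\epsilon$. It is a $4\epsilon$-cover. The balls of radius $2\epsilon$ around its points are disjoint, and by Markov's inequality and \eqref{eq:fano} each has $\rho_c$-mass at least $e^{-2k}/4$. Thus $\log N(S,4\epsilon)\le2k+\log4\le64LK\delta^2$.
\end{proof}

\section{Proof of Theorem~\ref{thm:robust}}

\begin{proof}
Let $\hat\C$ be the set of distributions within Hellinger distance $2\epsilon$ of some $\hat P_a=\sum_ia_i\hat P_i$, each with its supervised risk. By joint convexity of $H^2$, the set $\hat\C$ is compact and convex, and $H(\hat P_a,P_a)\le\epsilon$ for all $a$. So $\hat\C$ contains every $P$ in the statement, and each of its elements is within $3\epsilon$ of the true hull. Moving a distribution by $\gamma$ in Hellinger distance changes risks by at most $\gamma$ and excess risks by at most $2\gamma$.

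By (F3), there is $\W'\subseteq\W$ of size at most $(3/\epsilon)^n$ that approximates the risk of each model within $\epsilon$ on all the $\hat P_i$. It therefore does so within $5\epsilon$ on $\hat\C$. If $|\W'|=1$, output its element.

Otherwise, consider the ball in $\hat\C$ with center $Q$ and radius $\delta$. If $\delta\le\epsilon$, a model that is $\epsilon$-optimal for $Q$ is $3\epsilon$-optimal on the ball. If $\delta>\epsilon$, choose $b$ with $H(Q,P_b)\le3\epsilon$. Every element of the ball is then within $3\epsilon$ of some $P_a$ with $a\in\Ball(b,7\delta)$. By the lower bound in Theorem~\ref{thm:main}, $\Ball(b,7\delta)$ has a $4L\epsilon$-cover whose size has logarithm at most $64LK(7\delta)^2$.

Round these covers to $\W'$. Since $4L+6+5\le10L$, the local diversity of $(\hat\C,\W')$ at accuracy $10L\epsilon$ is at most $D:=3136LK$. Lemma~\ref{lem:code} with $s=\epsilon$ gives $\Lambda_{K'}\le11L\epsilon$ for this pair, where $K'=\lceil2D(2+\log(1/\epsilon))\rceil\le CL^2K$.

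Run Algorithm~\ref{alg} on $(\hat\C,\W')$ with parameters $K'$, $B=2$, $J=4L$ and $\zeta=\epsilon$. The bound of Theorem~\ref{thm:alg} does not depend on the dimension of $\hat\C$. With \eqref{eq:num}, it shows that the excess risk relative to $\W$ is at most
\[
4L(11L+1)\epsilon+\epsilon/2+5\epsilon\le48L^2\epsilon.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:ex}}

\begin{proof}
On the cube, applying $H\ge\TV$ for each input gives
\[
\|a-b\|_2^2\le4d\delta^2\qquad\text{for all }a\in\Ball(b,\delta).
\]
Predicting the sign of $b_x$ at input $x$ contributes at most $v_x|a_x-b_x|$ to the excess risk on task $a$.

(i) Two tasks that differ only in $a_1=\pm1$ have $H^2=2/d$, and the excess risks of any model on them sum to at least $1/2$. So $\delta_0^2\le2/d$. A randomized model with mean $\bar w$ serves a vertex $a$ at accuracy $1/16$ only if $\langle a,\bar w\rangle\ge3d/4$. By Hoeffding's inequality, this holds for at most an $e^{-9d/32}$ fraction of the vertices. Thus $\delta_0^{-2}\log N\ge9d^2/64$.

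For the bound on $D(\eta)$, the model $\operatorname{sign}(b)$ serves $\Ball(b,\delta)$ when $\delta\le\eta/(2\sqrt d)$. When $\delta\le\eta$, it suffices to add the model with the first sign flipped. For larger $\delta$, use all $2^d$ models. In each case $\log N/\delta^2\le4d/\eta^2$.

(ii) Draw $a$ uniformly from $\{\pm1\}^d$. Each input is absent from the support set with probability at least $1-K/d$. So $r_K\ge\frac12(1-K/d)$, and $K^*(1/4)\ge d/2$.

Next, let $s=4d\delta^2$ and $M=\lfloor s/B\rfloor$. Cover $\Ball(b,\delta)$ by the models that agree with $\operatorname{sign}(b)$ on all inputs $x>M$. There are at most $2^M$ of them, and $M\log2/\delta^2\le4d/B$. The best has excess risk at most $(\log d)^{-1}\sum_{x>M}|a_x-b_x|/x$. Since $\lceil s\rceil\le B(M+1)$, the terms with $x\le\lceil s\rceil$ sum to at most $2(1+\log B)$. By Cauchy--Schwarz, the other terms sum to at most $\sqrt{s/\lceil s\rceil}\le1$.

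(iii) This is the uniformity testing problem; see \citet{paninski}. Let $\Z=[m]$ and $\W=\{0,1\}$. Each of the $2m$ training tasks pairs a point mass with a bit $\sigma$, and has risk $\mathbf 1\{w\ne\sigma\}$. Keep the uniform distribution with $\sigma=0$, and the uniform distributions on all subsets of size $m/2$ with $\sigma=1$.

Two models serve all these tasks. Tasks with different bits have $H^2=2-\sqrt2$, so $D(\eta)\le\log2/(2-\sqrt2)<2$. Now draw the subset uniformly. Conditional on having no repeated element, the sample has the same law for both bits. A repetition has probability at most $K^2/m$ in either case. Hence $r_K\ge\frac12(1-K^2/m)$, which exceeds $1/4$ when $K<\sqrt{m/2}$.
\end{proof}

\section{General Example Spaces}\label{app:general}

For $\C=\Delta_n$ and $\epsilon\le1/4$, Theorems~\ref{thm:main} and~\ref{thm:norm} hold on any measurable space $\Z$, with different absolute constants.

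To prove this, let $\bar P=\frac1n\sum_iP_i$. Partition $\Z$ into finitely many cells on which each density $dP_i/d\bar P\in[0,n]$ varies by at most $s$. Tildes denote the finite problem in which only the cell is observed. Redrawing the example from $\bar P$ within its cell reproduces each $P_a$ up to total variation $s$. An average of randomized models has the same risks as a finitely supported one, because the risk vectors lie in $\mathbb R^n$. Consequently,
\[
K^*(\epsilon)\le\tilde K^*(\epsilon),\qquad\text{and}\qquad\tilde K^*(2\epsilon)\le K^*(\epsilon)\ \text{ whenever }sK^*(\epsilon)\le\epsilon.
\]
Also $\tilde H\le H\le\tilde H+\gamma$, where $\gamma=2\sqrt{2s}$. The first inequality gives $\tilde D\ge D$, and the lower bounds follow.

For the upper bounds, let $D(\eta)<\infty$ and choose $s$ with $4\gamma^2D(\eta)<\log2$. A ball of radius $\delta$ in the finite problem lies in an original ball of radius $2\max\{\delta,\gamma\}$. It therefore has covering number $1$ when $\delta\le\gamma$, and at most $\exp(4\delta^2D(\eta))$ otherwise. So $\tilde D(\eta)\le4D(\eta)$, and the upper bounds follow.

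\begin{thebibliography}{99}\small
\bibitem[Asadi et~al.(2018)]{asadi} A.~Asadi, E.~Abbe and S.~Verd\'u. Chaining mutual information and tightening generalization bounds. \emph{NeurIPS}, 2018.
\bibitem[Birg\'e(1983)]{birge} L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. \emph{Z. Wahrsch. Verw. Gebiete}, 65, 1983.
\bibitem[Birg\'e and Massart(1998)]{massart} L.~Birg\'e and P.~Massart. Minimum contrast estimators on sieves: exponential bounds and rates of convergence. \emph{Bernoulli}, 4, 1998.
\bibitem[Chen et~al.(2024)]{chen} F.~Chen, D.~Foster, Y.~Han, J.~Qian, A.~Rakhlin and Y.~Xu. Assouad, Fano, and Le Cam with interaction: A unifying lower bound framework and characterization for bandit learnability. \emph{NeurIPS}, 2024.
\bibitem[Cholewa(1984)]{cholewa} P.~Cholewa. Remarks on the stability of functional equations. \emph{Aequationes Math.}, 27, 1984.
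\bibitem[Collins et~al.(2020)]{collins} L.~Collins, A.~Mokhtari and S.~Shakkottai. Task-robust model-agnostic meta-learning. arXiv:2002.04766, 2020.
\bibitem[Dong and Van~Roy(2018)]{dong} S.~Dong and B.~Van~Roy. An information-theoretic analysis for Thompson sampling with many actions. \emph{NeurIPS}, 2018.
\bibitem[Donoho and Liu(1991)]{donoho} D.~Donoho and R.~Liu. Geometrizing rates of convergence, II. \emph{Ann. Statist.}, 19, 1991.
\bibitem[Finn et~al.(2017)]{finn} C.~Finn, P.~Abbeel and S.~Levine. Model-agnostic meta-learning for fast adaptation of deep networks. \emph{ICML}, 2017.
\bibitem[Foster et~al.(2022)]{foster} D.~Foster, A.~Rakhlin, A.~Sekhari and K.~Sridharan. On the complexity of adversarial decision making. \emph{NeurIPS}, 2022.
\bibitem[Hammer(1951)]{hammer} P.~Hammer. The centroid of a convex body. \emph{Proc. Amer. Math. Soc.}, 2, 1951.
\bibitem[Hyers and Ulam(1952)]{hyers} D.~Hyers and S.~Ulam. Approximately convex functions. \emph{Proc. Amer. Math. Soc.}, 3, 1952.
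\bibitem[Juditsky and Nemirovski(2020)]{juditsky} A.~Juditsky and A.~Nemirovski. \emph{Statistical Inference via Convex Optimization}. Princeton University Press, 2020.
\bibitem[Lattimore and Szepesv\'ari(2020)]{lattimore} T.~Lattimore and C.~Szepesv\'ari. Exploration by optimisation in partial monitoring. \emph{COLT}, 2020.
\bibitem[Le~Cam(1973)]{lecam} L.~Le~Cam. Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.}, 1, 1973.
\bibitem[Lucas et~al.(2020)]{lucas} J.~Lucas, M.~Ren, I.~Kameni, T.~Pitassi and R.~Zemel. Theoretical bounds on estimation error for meta-learning. arXiv:2010.07140, 2020.
\bibitem[Mansour et~al.(2021)]{mansour} Y.~Mansour, M.~Mohri, J.~Ro, A.~T.~Suresh and K.~Wu. A theory of multiple-source adaptation with limited target labeled data. \emph{AISTATS}, 2021.
\bibitem[Mohri et~al.(2019)]{mohri} M.~Mohri, G.~Sivek and A.~T.~Suresh. Agnostic federated learning. \emph{ICML}, 2019.
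\bibitem[Paninski(2008)]{paninski} L.~Paninski. A coincidence-based test for uniformity given very sparsely sampled discrete data. \emph{IEEE Trans. Inform. Theory}, 54, 2008.
\bibitem[Polyanskiy and Wu(2019)]{polyanskiy} Y.~Polyanskiy and Y.~Wu. Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv preprint, 2019.
\bibitem[Shrotriya and Neykov(2022)]{shrotriya} S.~Shrotriya and M.~Neykov. Revisiting Le Cam's equation: Exact minimax rates over convex density classes. arXiv preprint, 2022.
\bibitem[Sion(1958)]{sion} M.~Sion. On general minimax theorems. \emph{Pacific J. Math.}, 8, 1958.
\bibitem[Xu and Zeevi(2023)]{xu} Y.~Xu and A.~Zeevi. Bayesian design principles for frequentist sequential learning. \emph{ICML}, 2023.
\bibitem[Yang and Barron(1999)]{yang} Y.~Yang and A.~Barron. Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.}, 27, 1999.
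\bibitem[Yao et~al.(2021)]{yao} H.~Yao, L.~Zhang and C.~Finn. Meta-learning with fewer tasks through task interpolation. arXiv:2106.02695, 2021.
\end{thebibliography}

\end{document}
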